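# Independent Holding Costs in k Echelons: Near-Linear Approximation and Linear Hardness

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the extension of the One-Warehouse Multiple-Retailer Problem to distribution trees with k echelons. Orders are uncapacitated, and each facility has a setup cost that does not vary in time. Holding costs are independent: for each demand, each facility charges an arbitrary monotone function of the storage interval, and charges nothing if the goods are not stored. We ask how the best approximation factor depends on k. We give a 26k-approximation when the warehouses form a path, and an O(k log² k)-approximation for arbitrary trees. For every fixed k ≥ 10, it is NP-hard to achieve the factor (k − 6)/4, even if the warehouses form a path and the holding costs are linear, with rates that depend on the period and on the demand. Thus, unless P = NP, the best factor is Θ(k) for serial warehouses, and is linear up to a factor O(log² k) for trees.

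**KEYWORDS.** approximation algorithm, multi-echelon inventory, hardness of approximation

**Main Area:** Combinatorial Optimization

## 1. Introduction

In the *One-Warehouse Multiple-Retailer Problem* (OWMR), goods travel from a supplier to a warehouse, and then to retailers that face known demands. Every order has a fixed cost, and so one must balance the number of orders against the cost of storage.

Most algorithms for OWMR compare the cost of storage at the warehouse with that at a retailer. Pedrosa (n.d.) proposed to make these costs *independent*, so that each facility has its own monotone cost function. This is even more natural when goods go through several warehouses. A product may be cheap to keep at a refrigerated plant, expensive at a port, and cheap again at a regional depot. For another product or season, the pattern may be reversed.

We ask what independence costs when there are k echelons. One might hope for a constant factor, as in the case where only the last echelon keeps stock. One might also fear an exponential factor, since each demand has its own subset of echelons in which it refuses to wait, and the orders must be synchronized for all these subsets at once. We show that the answer is essentially linear in k.

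### 1.1. Related works

Levi et al. (2008) gave an LP-rounding 1.8-approximation for OWMR, and Gayon et al. (2017) gave a combinatorial 2-approximation that extends to several nonlinear cost structures. Both relate the warehouse holding cost to that of the retailer. Pedrosa (n.d.) obtained a primal-dual 5-approximation for independent costs, provided that the warehouse function is subadditive.

A serial system with a single product and linear holding costs can be solved in polynomial time (Zangwill, 1969). Trees in which only the leaves keep stock admit a constant factor for any depth (Cheung et al., 2016). The closest work to ours is by Stauffer (2018), who considered k-echelon extensions of OWMR. He obtained a (2k − 1)-approximation under assumptions on how holding costs evolve as goods move toward the customers, and a k-approximation when this evolution is monotone. We are not aware of an earlier factor depending only on k for independent monotone costs, nor of a hardness bound that grows with k.

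We use several known ideas. Placing orders at equal steps of the cumulative LP solution, and aligning them with the orders of the parent, come from Levi et al. (2008) and Cheung et al. (2016). Lemma 1 is a filtering argument in the sense of Lin and Vitter (1992). Grouping facilities by powers of two goes back to Roundy (1985), and the thresholds of Section 4.2 resemble the binary counter of Bentley and Saxe (1980). Our reduction starts from a theorem of Sachdeva and Saket (2011).

### 1.2. Formal definition

In the *k-Echelon Multiple-Retailer Problem* (k-EMR), the facilities form a rooted tree with at most $k$ levels. The root is at level 1 and orders from an external supplier. Any other facility orders from its parent. The periods are $1,\dots,T$. An order of facility $v$ costs $K_v\ge0$, regardless of its period and size. There are no lead times, capacities or backlogs.

Each demand $d$ has a facility and a due period $t$. Let $v_1,\dots,v_\ell$ be the path from the root to that facility. A *route* for $d$ is a sequence of periods $s_1\le\dots\le s_\ell\le t$. Setting $s_{\ell+1}=t$, its holding cost is
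$$\sum_{j=1}^{\ell} f^d_j(s_j,s_{j+1}).$$
A solution consists of a set $O_v$ of order periods for each facility, and of a route for each demand such that $s_j\in O_{v_j}$ for $j\le\ell$. We minimize $\sum_vK_v|O_v|$ plus the holding costs of all routes.

An instance has *serial warehouses* if its tree consists of a path starting at the root, whose nodes are called warehouses, and of any number of leaves attached to this path, called retailers.

### 1.3. Our results

For the holding costs of Section 2, we prove the following.

- There is a $26k$-approximation for instances with serial warehouses (Theorem 1).
- There is an $O(k\log^2k)$-approximation for arbitrary trees (Theorem 2).
- For every fixed $k\ge10$, the factor $(k-6)/4$ is NP-hard to achieve. This holds for serial warehouses and linear costs whose rates depend on the period and on the demand (Theorem 3).

Both algorithms are deterministic, and run in polynomial time even if $k$ is part of the input. They do not need subadditivity, whereas the hard instances satisfy it. Hence, for serial warehouses, that assumption changes the best factor by at most a constant multiple.

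We do not improve the factors of Section 1.1 on the instances to which they apply. We also leave open whether the logarithms in Theorem 2 are necessary, and whether the factor must grow with $k$ when all demands share the same linear rates.

Sections 2 and 3 give the cost model and the relaxation. The algorithms are described in Section 4 and analyzed in Section 5. Section 6 contains the reduction.

## 2. Holding cost model

The value $f^d_j(r,s)\ge0$ is the cost of keeping the whole of demand $d$ at facility $v_j$ from period $r$ to period $s$. These values are part of the input. We assume only two properties:

1. $f^d_j(r,r)=0$, so goods that are forwarded immediately pay nothing.
2. $f^d_j(r,s)\le f^d_j(r',s')$ whenever $[r,s]\subseteq[r',s']$.

No relation is assumed between functions of distinct facilities or distinct demands.

The two-echelon costs $f_{rs}+g_s$ of Pedrosa (n.d.) are obtained with $f_1(r,s)=f_{rs}$ and $f_2(r,s)=g_r-g_s$, up to the constant $g_t$ that every route pays. We omit his fourth property, which requires each demand to have a subadditive warehouse cost or a total cost that is monotone in $s$.

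We say that the costs are *linear* if $f^d_j(r,s)=\sum_{p=r}^{s-1}h^d_j(p)$ for some rates $h^d_j(p)\ge0$. Rates that depend on $d$ arise when different products share the same orders.

## 3. A linear programming formulation

Variable $y_v(s)$ indicates that $v$ orders in period $s$. For a demand $d$, with its path and due period as above, $\mu^d_j(s)$ indicates that $s_j=s$, and $x^d_j(r,s)$ indicates that $(s_j,s_{j+1})=(r,s)$. The latter is defined for $r\le s\le t$. In the relaxation below, the constraints range over all demands, levels $j\le \ell$, and periods up to $t$.

$$
\begin{aligned}
\text{minimize}\quad&\sum_{v,s}K_v\,y_v(s)+\sum_{d,j}\sum_{r\le s}f^d_j(r,s)\,x^d_j(r,s)\\
\text{subject to}\quad&\textstyle\sum_s x^d_j(r,s)=\mu^d_j(r),\qquad \sum_r x^d_j(r,s)=\mu^d_{j+1}(s),\\
&\mu^d_{\ell+1}(t)=1,\qquad \mu^d_{\ell+1}(s)=0\ \text{ for } s<t,\\
&\mu^d_j(s)\le y_{v_j}(s),\qquad x,\mu,y\ge0.
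\end{aligned}
$$

Each $x^d_j$ is a probability distribution with marginals $\mu^d_j$ and $\mu^d_{j+1}$. Fix an optimal solution, and write $Y_v(s)=\sum_{r\le s}y_v(r)$ and $Y_v=Y_v(T)$. We discard facilities that lie on the path of no demand, so $Y_v\ge1$ for every $v$.

## 4. Rounding algorithms

Both algorithms have the following steps.

1. Solve the relaxation, and choose a spacing $\varepsilon_v>0$ for each facility.
2. Construct the sets $O_v$, as described below.
3. Give each demand a cheapest available route, by a shortest path computation.

Let $c_v(s)=\lfloor Y_v(s)/\varepsilon_v\rfloor$. A *cell* of $v$ is a maximal interval of periods on which $c_v$ is constant. The set $B_v$ of *base orders* contains the first period of each cell with $c_v\ge1$. Thus $|B_v|\le c_v(T)\le Y_v/\varepsilon_v$. We always have $B_v\subseteq O_v$.

Let $v$ be at level $j$, and let $s\in O_v$. The *birth* $b_v(s)$ is the least level $i$ such that all facilities of levels $i,\dots,j$ on the path to $v$ order in period $s$. An order with small birth lets goods cross many levels without waiting.

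We denote by $\nu(a)$ the exponent of the largest power of two that divides a positive integer $a$.

### 4.1. Serial warehouses

Identify the warehouses with their levels $1,\dots,n$, where $n\le k$. The *class* of warehouse $j$ is $g(j)=\lfloor\log_2Y_j\rfloor$. If $j$ is the $a$-th warehouse of its class, counting from the root, then its *rank* is $\eta(j)=\nu(a)$.

A smaller class has higher priority. Within a class, a larger rank has higher priority. Between two warehouses of equal class and rank there is one of the same class and larger rank. Hence every interval of levels has a unique warehouse of highest priority, which we call its *leader*. We say that $j$ *covers* $l$ if $j$ is the leader of the interval with endpoints $j$ and $l$, taken in either order.

**(a) Warehouse orders.** Set
$$\varepsilon_j=\frac{12}{26k}\Big(\frac32\Big)^{\eta(j)},\qquad O_l=\bigcup_{j\text{ covers }l}B_j .$$

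**(b) Retailer orders.** For a retailer $v$ with parent $u$, set $\varepsilon_v=1/26$, and start with $O_v=B_v$. In each cell of $v$ with $c_v\ge1$, add every order of $O_u$ whose birth is strictly smaller than the births of all earlier orders of $O_u$ in that cell.

### 4.2. Arbitrary trees

The previous algorithm copies orders of a warehouse to its ancestors. This is too expensive if the ancestors have many descendants. We now work from the root down, and each facility copies a small selection of its parent's orders.

Let $\lambda=\lceil\log_2k\rceil$ and $M=2k+1+k\lambda/2$. All facilities use the spacing $\varepsilon=1/M$. The *thresholds* of level $j$ are
$$\Theta_j=\{\,2^a\lfloor j/2^a\rfloor : a=0,1,2,\dots\}.$$
For example, $\Theta_{13}=\{0,8,12,13\}$. The birth truncated at $\tau$ is $b^\tau_v(s)=\max\{b_v(s),\tau\}$.

The root places only its base orders. For a facility $v$ at level $j\ge2$ with parent $u$, the set $O_v$ is the union of the following.

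**(a) Base orders.** These are the periods in $B_v$.

**(b) Elders.** For each cell of $v$ that meets $O_u$, take the orders of $O_u$ in the cell that have minimum birth. The earliest of them is the *elder* of the cell.

**(c) Records.** For each $\tau\in\Theta_{j-1}$, give each $s\in O_u$ the score $c_v(s)-b^\tau_u(s)$. An order is a *$\tau$-record* if its score is strictly larger than those of all earlier orders of $O_u$.

The score has the following meaning. If $v$ does not copy an order, then the goods can try the preceding record instead. This record may be many cells earlier, but only if its birth is smaller by at least as many levels.

## 5. Analysis

### 5.1. Reachable orders

Fix a demand with path $v_1,\dots,v_\ell$ and due period $t$. We drop the superscript $d$, and write the subscript $j$ for $v_j$. Define
$$G_j(s)=\sum_{r\le s}\mu_j(r),\qquad F_j=\sum_{r\le s}f_j(r,s)\,x_j(r,s).$$
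Since $\mu_j\le y_j$, for $j\le\ell$ and $r\le s\le t$ we have
$$G_j(s)-G_j(r)\le\varepsilon_j\big(1+c_j(s)-c_j(r)\big).\tag{1}$$
Let $\delta>0$ be a parameter.

**Definition 1.** An interval $[r,s]$ with $s\le t$ is *cheap* at level $j$ if $r=s$ or $G_j(r)-G_{j+1}(s-1)\ge\delta$. A *cheap partial route* is a sequence $s_1\le\dots\le s_j\le t$ with $s_i\in O_i$ for all $i\le j$, such that $[s_i,s_{i+1}]$ is cheap at level $i$ for all $i<j$. Its last order is said to be *reachable* at level $j$.

A subinterval of a cheap interval is cheap. Also, an order that is reachable at level $j-1$ and belongs to $O_j$ is reachable at level $j$.

**Lemma 1.** *If an order $a$ with $G_\ell(a)\ge\delta$ is reachable at level $\ell$, then the demand has an available route of cost at most $\sum_jF_j/\delta$.*

*Proof.* Since $G_{\ell+1}(t-1)=0$, the interval $[a,t]$ is cheap at level $\ell$. So there is a route whose intervals are all cheap. Let $[r,s]$ be its interval at level $j$. If $r=s$, it costs nothing. Otherwise, the pairs $(r',s')$ with $r'\le r$ and $s'\ge s$ have $x_j$-mass at least $G_j(r)-G_{j+1}(s-1)\ge\delta$. Each of them costs at least $f_j(r,s)$, and thus $F_j\ge\delta f_j(r,s)$. □

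**Lemma 2.** *Let $a$ be reachable at level $j-1$, where $2\le j\le\ell$. Let $z\le t$ be the last period such that $[a,z]$ is cheap at level $j-1$. Then $G_j(z)\ge G_{j-1}(a)-\delta$, and every order in $O_j\cap[a,z]$ is reachable at level $j$.*

*Proof.* If $z=t$, then $G_j(z)=1$. Otherwise $[a,z+1]$ is not cheap, which gives the inequality. The second claim holds because subintervals of $[a,z]$ are cheap. □

Our task is therefore to go down the path through reachable orders, while losing little in the value of $G$.

### 5.2. Serial warehouses

Here we take $\delta=1/(26k)$.

**Lemma 3.** *The algorithm of Section 4.1 has the following properties.*

*(a) If $j^*$ is the leader of an interval that contains $l$, then $O_{j^*}\subseteq O_l$.*

*(b) Along the path of any demand, $\sum_{j\le\ell}\varepsilon_j+k\delta\le1$.*

*(c) Every facility $v$ has $|O_v|\le26k\,Y_v$.*

*Proof.* (a) Suppose that $j$ covers $j^*$. The interval between $j$ and $l$ is contained in the union of the interval between $j$ and $j^*$ and the interval between $j^*$ and $l$. So $j$ has the highest priority in it, and covers $l$.

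(b) At most $n/2^a$ warehouses have rank at least $a$. Therefore
$$\sum_{j=1}^n\Big(\frac32\Big)^{\eta(j)}\le n+\sum_{a\ge1}\frac n{2^a}\left[\Big(\frac32\Big)^a-\Big(\frac32\Big)^{a-1}\right]=2n .$$
The warehouse spacings thus add up to at most $24/26$. A retailer adds $1/26$, and $k\delta=1/26$.

(c) A warehouse that covers $l$ has class at most $g(l)$. Two warehouses that cover $l$ cannot have equal class and rank. Indeed, a warehouse of higher priority would lie between them, and hence in the interval between $l$ and one of them. It follows that
$$|O_l|\le\sum_{g\le g(l)}\ \sum_{\eta\ge0}2^{g+1}\cdot\frac{26k}{12}\Big(\frac23\Big)^{\eta}\le26k\cdot2^{g(l)}\le26k\,Y_l .$$
A retailer $v$ orders in at most $26Y_v$ cells. In each of them, it has one base order and copies at most $k-1$ orders, because the copied orders have distinct births. □

The next lemma allows us to move the end of a partial route to an earlier period.

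**Lemma 4.** *Let $s_1,\dots,s_j$ be a cheap partial route through warehouses, and let $s\le s_j$. Then $s$ is reachable at level $j$ in each of these cases:*

*(a) $j<n$, and $s$ is the last order of warehouse $j+1$ that is not later than $s_j$;*

*(b) $s\in O_j$, and $s$ has minimum birth in $O_j\cap[s,s_j]$.*

*Proof.* Assume $s<s_j$, and let $i$ be the least index with $s_i>s$. It suffices to show that $s\in O_l$ for all $l\in[i,j]$. Then we can replace each of $s_i,\dots,s_j$ by $s$. This shrinks the interval at level $i-1$, if there is one, and makes the subsequent intervals trivial.

(a) Let $j^*$ be the leader of $[i,j+1]$. If $j^*\le j$, then $s_{j^*}$ is an order of warehouse $j+1$, by Lemma 3(a). As $s<s_{j^*}\le s_j$, this contradicts the choice of $s$. So $j^*=j+1$, and Lemma 3(a) gives the claim.

(b) Let $j^*$ be the leader of $[i,j]$. By Lemma 3(a), all warehouses $i,\dots,j$ order in period $s_{j^*}$. Hence $b_j(s)\le b_j(s_{j^*})\le i$. □

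**Theorem 1.** *The algorithm of Section 4.1 is a $26k$-approximation for k-EMR with serial warehouses and holding costs that satisfy properties 1 and 2.*

*Proof.* We find, for each $j\le\ell$, an order $a_j$ that is reachable at level $j$ and satisfies
$$G_j(a_j)\ge1-\sum_{i\le j}\varepsilon_i-(j-1)\delta .$$
Let $z=t$ if $j=1$. Otherwise, obtain $z$ from Lemma 2 with $a=a_{j-1}$. In both cases $G_j(z)\ge1-\sum_{i<j}\varepsilon_i-(j-1)\delta$, which is at least $\varepsilon_j$ by Lemma 3(b). So the cell $C$ of $v_j$ that contains $z$ starts with a base order. By (1), it suffices to find a reachable order in $C$ that is not later than $z$.

If $j=1$, or if $C$ starts after $a_{j-1}$, we take that base order. Otherwise $a_{j-1}\in C$, and there are two cases.

- If $v_j$ is a warehouse, we take its last order that is not later than $a_{j-1}$. This order lies in $C$, and Lemma 4(a) applies.
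- If $v_j$ is a retailer, we consider the orders of $O_{j-1}\cap C$ that are not later than $a_{j-1}$, and take the earliest one of minimum birth. The retailer has copied it, and Lemma 4(b) applies.

In both cases the order is reachable at level $j-1$ and belongs to $O_j$, which completes the induction.

By Lemma 3(b), $G_\ell(a_\ell)\ge\delta$. Lemma 1 shows that the solution is feasible, and that its holding cost is at most $26k$ times that of the relaxation. Lemma 3(c) gives the same bound for the ordering cost. □

### 5.3. Arbitrary trees

Here we take $\delta=\varepsilon=1/M$. We first count the orders.

**Lemma 5.** *In the algorithm of Section 4.2, every facility $v$ has $|O_v|\le(\lambda+5)M\,Y_v$.*

*Proof.* Let $N=c_v(T)\le MY_v$. There are at most $N$ base orders and $N+1$ elders. For each $\tau$, the records have distinct integer scores in $[1-k,N]$. There are at most $\lambda+1$ thresholds in $\Theta_{j-1}$, since $j-1<2^\lambda$. The total is at most $(\lambda+3)N+1+k(\lambda+1)$, and $1+k(\lambda+1)\le2M\le2MY_v$. □

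A single reachable order is no longer enough for the induction. We also need to remember which earlier orders can replace it.

**Definition 2.** Let $s\le w$ be orders of $O_j$. We say that $s$ is *$\tau$-visible from $w$* at level $j$ if $b_j^\tau(s)\le b_j^\tau(s')$ for all $s'\in O_j\cap[s,w]$.

**Definition 3.** A *configuration* at level $j$ consists of thresholds $0=\tau_0<\dots<\tau_m=j$ and of *markers* $w_0\le\dots\le w_m\le t$ in $O_j$. With $w_{-1}=0$, they must satisfy:

- **(C1)** $b_j(w_i)\le\tau_{i+1}$ for each $i<m$;
- **(C2)** for each $i\le m$, every order of $O_j\cap(w_{i-1},w_i]$ that is $\tau_i$-visible from $w_i$ is reachable at level $j$.

Its *potential* is $\Phi=\sum_{i=0}^m\big(b_j^{\tau_i}(w_i)-\tau_i\big)\ge0$, and its *value* is $G_j(w_m)-\varepsilon\Phi$.

The last marker is reachable, as we see by applying (C2) to the least $i$ with $w_i=w_m$.

For the next two lemmas, fix a level $j$ with $2\le j\le\ell$. All cells are those of $v_j$, and $c=c_j$. An order of $O_{j-1}\cap O_j$ has the same birth at both levels, and an order of $O_j\setminus O_{j-1}$ has birth $j$. So we simply write $b$.

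For $w\in O_{j-1}$, let $e(w)$ be the elder of its cell. For $\tau\in\Theta_{j-1}$, let $\rho_\tau(w)$ be the last $\tau$-record that is not later than $w$. It exists because the first order of $O_{j-1}$ is a record.

**Lemma 6.** *Let $w\in O_{j-1}$, $\tau\in\Theta_{j-1}$, and $w'\in\{e(w),\rho_\tau(w)\}$.*

*(a) The elder $e(w)$ is the last order of $O_j$ in the cell of $w$.*

*(b) We have $b^\tau(w')\le b^\tau(w)$, and $c(w)-c(\rho_\tau(w))\le b^\tau(w)-b^\tau(\rho_\tau(w))$.*

*(c) If $s$ is $\tau$-visible from $w'$ at level $j$, then $s\in O_{j-1}$ and $b^\tau(s)\le b^\tau(w)$. If also $s\le w$, then $s$ is $\tau$-visible from $w$ at level $j-1$.*

*Proof.* (a) A base order is the first period of its cell. An order of $O_{j-1}$ that follows the elder in its cell does not have a larger score for any threshold, so it is not a record.

(b) The score of $\rho_\tau(w)$ is maximum among the orders of $O_{j-1}$ up to $w$. This gives the second inequality. Since $c$ is nondecreasing, it also gives, for $w'=\rho_\tau(w)$,
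$$b^\tau(w')\le b^\tau(s')\quad\text{for } s'=w \text{ and for all } s'\in O_{j-1}\text{ with } w'\le s'\le w.\tag{2}$$
For $w'=e(w)$, inequality (2) holds by the definition of an elder.

(c) We have $b^\tau(s)\le b^\tau(w')\le b^\tau(w)\le j-1$, so $s\in O_{j-1}$. Suppose that $s\le w$, and take $s'\in O_{j-1}\cap[s,w]$. We show that $b^\tau(s)\le b^\tau(s')$.

- If $s'\ge w'$, this follows from (2).
- If $s'<w'$ and both are in the same cell, then $b^\tau(s')\ge b^\tau(w')$, because $w'$ is an elder or a $\tau$-record.
- If $s'$ is in an earlier cell than $w'$, then $e(s')<w'$. Also $e(s')\ge s$, by part (a). Visibility at level $j$ gives $b^\tau(s)\le b^\tau(e(s'))\le b^\tau(s')$. □

**Lemma 7.** *Given a configuration at level $j-1$ with thresholds $\Theta_{j-1}$, there is a configuration at level $j$ with thresholds $\Theta_{j-1}\cup\{j\}$ whose value is smaller by at most $2\varepsilon$.*

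*Proof.* Let $w_0,\dots,w_m$ be the markers, and set $\tau_{m+1}=j$. Notice that $b^{\tau_i}(w_i)\le\tau_{i+1}$ for all $i\le m$. Let $a=w_m$, and obtain $z$ from Lemma 2. We define an index $q$ and new markers $w'_0,\dots,w'_{m+1}$ as follows.

*Case A: $c(z)>c(a)$.* Set $q=m+1$, and $w'_i=e(w_i)$ for $i\le m$. Let $w'_{m+1}$ be the base order that starts the cell of $z$.

*Case B: $c(z)=c(a)$.* Write $\rho_i=\rho_{\tau_i}(w_i)$. Let $q\le m$ be the largest index such that $q=0$ or $c(\rho_q)>c(w_{q-1})$. Set $w'_i=e(w_i)$ for $i<q$, and $w'_i=\rho_q$ for $i\ge q$.

In both cases, the new markers belong to $O_j$, are nondecreasing, and are not later than $z$. In Case B, they are not later than $a$.

*Condition (C1).* For $i\le\min\{q,m\}$, Lemma 6(b) gives
$$b^{\tau_i}(w'_i)\le b^{\tau_i}(w_i)\le\tau_{i+1}.$$
For $i>q$, we are in Case B, and $b(w'_i)=b(\rho_q)\le\tau_{q+1}\le\tau_i$. This proves (C1). It also shows that no term of the potential increases, and that the new terms with $i>q$ are zero. The term with $i=m+1$ is zero in both cases.

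*Condition (C2).* The ranges with $i>q$ are empty. In Case A, the orders of the range $i=m+1$ come after $e(a)$. By Lemma 6(a) they lie in $(a,z]$, so they are reachable.

Now let $i\le\min\{q,m\}$, and let $s\in O_j\cap(w'_{i-1},w'_i]$ be $\tau_i$-visible from $w'_i$. Then $s>w_{i-1}$. This is trivial for $i=0$, and otherwise follows from $w'_{i-1}=e(w_{i-1})$ and Lemma 6(a). By Lemma 6(c), $s\in O_{j-1}$ and $b(s)\le\tau_{i+1}$. There are three possibilities.

- If $s\le w_i$, then $s$ is $\tau_i$-visible from $w_i$ at level $j-1$, by Lemma 6(c). So it is reachable at that level.
- If $w_i<s\le a$, then $s\in(w_{p-1},w_p]$ for some $p>i$. We have $b^{\tau_p}(s)=\tau_p$, which is the least possible value. So $s$ is $\tau_p$-visible from $w_p$, and is again reachable at level $j-1$.
- If $s>a$, then $s\in(a,z]$, and Lemma 2 applies.

In each of them, $s$ is reachable at level $j$.

*The value.* Let $a'=w'_{m+1}$, and let $\Phi$ and $\Phi'$ be the old and new potentials. We claim that
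$$c(z)-c(a')\le\Phi-\Phi'.\tag{3}$$
In Case A, the left side is zero and $\Phi'\le\Phi$. In Case B, the left side equals
$$\big(c(w_q)-c(\rho_q)\big)+\sum_{i=q+1}^m\big(c(w_i)-c(w_{i-1})\big).$$
By Lemma 6(b), the first summand is at most the decrease of the term of index $q$ in the potential. For $q<i\le m$, the choice of $q$ gives $c(\rho_i)\le c(w_{i-1})$. Hence
$$c(w_i)-c(w_{i-1})\le c(w_i)-c(\rho_i)\le b^{\tau_i}(w_i)-\tau_i,$$
which is the decrease of the term of index $i$. This proves (3).

Finally, (1), (3) and Lemma 2 give
$$G_j(a')\ge G_j(z)-\varepsilon(1+\Phi-\Phi')\ge G_{j-1}(a)-2\varepsilon-\varepsilon(\Phi-\Phi').\qquad\square$$

The next lemma discards the thresholds that the algorithm no longer uses.

**Lemma 8.** *Given a configuration at level $j\ge 2$ with thresholds $\Theta_{j-1}\cup\{j\}$, there is one with thresholds $\Theta_j$ whose value is smaller by at most $\varepsilon(2^{\nu(j)}-1)$.*

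*Proof.* Consider any configuration, and let $0\le i<m-1$. Delete the threshold $\tau_{i+1}$ and the marker $w_i$, and associate $w_{i+1}$ with $\tau_i$. The last marker is unchanged, and (C1) is preserved.

For (C2), let $s\in(w_{i-1},w_{i+1}]$ be $\tau_i$-visible from $w_{i+1}$. If $s\le w_i$, then it is $\tau_i$-visible from $w_i$. If $s>w_i$, we use that it is $\tau_{i+1}$-visible from $w_{i+1}$, since $b^{\tau_{i+1}}=\max\{b^{\tau_i},\tau_{i+1}\}$. In both cases it is reachable. So we obtain a configuration, and the potential increases by at most $\tau_{i+1}-\tau_i$.

Let $j'=j-2^{\nu(j)}$. From the binary expansions of $j-1$ and $j$, we see that $j'\in\Theta_{j-1}$, and that $\Theta_j$ consists of $j$ and of the elements of $\Theta_{j-1}$ up to $j'$. We delete the thresholds in $(j',j-1]$ from the largest to the smallest. The increases telescope to at most $j-1-j'$. □

**Theorem 2.** *Let $\lambda=\lceil\log_2k\rceil$. On arbitrary trees, with holding costs that satisfy properties 1 and 2, the algorithm of Section 4.2 approximates k-EMR within the factor*
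$$(\lambda+5)\,(2k+1+k\lambda/2)=O(k\log^2k).$$

*Proof.* At level 1, every order up to $t$ is reachable, and $c_1(t)\ge1$. Let $w_0=w_1$ be the base order that starts the cell of $t$. With the thresholds $\Theta_1=\{0,1\}$, this is a configuration of potential 1. By (1), its value is at least $1-2\varepsilon$.

Apply Lemmas 7 and 8 for $j=2,\dots,\ell$. Since
$$\sum_{j=1}^k\big(2^{\nu(j)}-1\big)=\sum_{a\ge1}2^{a-1}\lfloor k/2^a\rfloor\le k\lambda/2,$$
the final value is at least $1-\varepsilon(2k+k\lambda/2)=\varepsilon$. The potential is nonnegative, so the last marker is a reachable order with $G_\ell\ge\varepsilon$.

By Lemma 1, the solution is feasible, and its holding cost is at most $M$ times that of the relaxation. Lemma 5 bounds the ordering cost. □

## 6. Hardness of approximation

In an *$m$-partite $m$-uniform hypergraph*, the vertices are partitioned into given sets $V_1,\dots,V_m$, and each edge has one vertex in each set. A *vertex cover* is a set of vertices that meets every edge.

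Sachdeva and Saket (2011, Theorem 1.4) proved that, for every $m\ge4$ and $\gamma>0$, it is NP-hard to approximate the minimum vertex cover of such a hypergraph within
$$\frac m2-1+\frac1{2m}-\gamma.$$
(Their construction uses vertex weights. These are removed in the usual way, by rounding them and replicating vertices, which preserves the partition.)

Given such a hypergraph, number its vertices $1,\dots,n$, so that those of $V_i$ precede those of $V_{i+1}$. We construct the following instance.

- The horizon consists of $n$ consecutive *blocks*. Each block has $n+2$ periods, labeled $0,\dots,n+1$.
- There are $2m$ serial warehouses. The root has setup cost $n$, the even levels have setup cost 1, and the other levels have setup cost 0.
- For each block and each edge $\{u_1<\dots<u_m\}$, there is a retailer at level $2m+1$ with setup cost 0. It has one demand, due in period $n+1$ of that block.

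This demand has exactly one nonzero holding rate at each level. The rate is $n^2$, and it is charged for the following step of its block.

| Level | Charged step |
|---|---|
| $2i-1$, for $1\le i\le m$ | from $u_i$ to $u_i+1$ |
| $2i$, for $1\le i\le m$ | from $u_i-1$ to $u_i$ |
| $2m+1$ | from $n$ to $n+1$ |

**Lemma 9.** *If $C$ is a vertex cover, then there is a solution of cost at most $n(|C|+2m+1)$.*

*Proof.* The root orders only in the first period of the horizon. Facilities with setup cost 0 order in every period. In each block, warehouse $2i$ orders in the periods labeled by $\{0,n+1\}\cup(C\cap V_i)$. The ordering cost is $n+n(|C|+2m)$.

For the demand of an edge, choose $i$ with $u_i\in C$. After the root order, use period $0$ of its block at levels $2,\dots,2i-1$, period $u_i$ at level $2i$, and period $n+1$ at all later levels. This route avoids all charged steps. □

**Lemma 10.** *From a solution of cost $Z$, one can compute in polynomial time a vertex cover of size at most $Z/n$.*

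*Proof.* If $Z\ge n^2$, return all the vertices. Otherwise, no route uses a charged step. Choose a block whose ordering cost is at most $Z/n<n$. The root does not order in this block. Let $C$ contain, for each $i$, the vertices $u\in V_i$ such that warehouse $2i$ orders in period $u$ of the block. Then $|C|\le Z/n$.

Suppose that $C$ misses an edge $\{u_1<\dots<u_m\}$, and consider the route of the corresponding demand in this block. Its root order precedes the block, so $s_1\le u_1$.

Assume that $s_{2i-1}\le u_i$. The charged step of level $2i-1$ forces $s_{2i}\le u_i$. Since $u_i\notin C$, we have $s_{2i}\le u_i-1$. The charged step of level $2i$ then forces $s_{2i+1}\le u_i-1$, which is less than $u_{i+1}$ if $i<m$.

By induction, $s_{2m+1}<u_m\le n$. So the retailer holds the demand from $n$ to $n+1$, which is a contradiction. □

**Theorem 3.** *For every fixed $k\ge10$, it is NP-hard to approximate k-EMR within the factor $(k-6)/4$. This holds even for serial warehouses and linear holding costs, with rates that depend on the period and on the demand.*

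*Proof.* Let $m=\lfloor(k-1)/2\rfloor\ge4$. The instance has at most $k$ levels, and $\alpha=(k-6)/4$ satisfies $\alpha\le m/2-1$.

Let $C^*$ be a minimum vertex cover. By Lemmas 9 and 10, an $\alpha$-approximation for k-EMR yields a cover of size at most $\alpha(|C^*|+2m+1)$. If $|C^*|\le2m^2(2m+1)$, we can find a minimum cover by enumeration, because $m$ is fixed. Otherwise, the ratio of the cover obtained is at most
$$\alpha\Big(1+\frac1{2m^2}\Big)\le\frac m2-1+\frac1{4m}.$$
The theorem of Sachdeva and Saket, with $\gamma=1/(4m)$, shows that this ratio is NP-hard to achieve. □

## References

Bentley, J. L. and Saxe, J. B. (1980). Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1(4):301–358.

Cheung, M., Elmachtoub, A. N., Levi, R., and Shmoys, D. B. (2016). The submodular joint replenishment problem. *Mathematical Programming*, 158:207–233.

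Gayon, J.-P., Massonnet, G., Rapine, C., and Stauffer, G. (2017). Fast approximation algorithms for the one-warehouse multi-retailer problem under general cost structures and capacity constraints. *Mathematics of Operations Research*, 42(3):854–875.

Levi, R., Roundy, R. O., Shmoys, D. B., and Sviridenko, M. (2008). A constant approximation algorithm for the one-warehouse multiretailer problem. *Management Science*, 54(4):763–776.

Lin, J.-H. and Vitter, J. S. (1992). ε-approximations with minimum packing constraint violation. In *Proceedings of the 24th ACM Symposium on Theory of Computing*, p. 771–782.

Pedrosa, L. L. C. (n.d.). A primal-dual approximation algorithm for the one-warehouse multiple-retailer problem. Institute of Computing, University of Campinas.

Roundy, R. (1985). 98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems. *Management Science*, 31(11):1416–1430.

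Sachdeva, S. and Saket, R. (2011). Nearly optimal NP-hardness of vertex cover on k-uniform k-partite hypergraphs. In *Proceedings of APPROX-RANDOM 2011*. Theorem numbering as in arXiv:1105.4175.

Stauffer, G. (2018). Approximation algorithms for k-echelon extensions of the one warehouse multi-retailer problem. *Mathematical Methods of Operations Research*. doi:10.1007/s00186-018-0642-4.

Zangwill, W. I. (1969). A backlogging model and a multi-echelon model of a dynamic economic lot size production system: A network approach. *Management Science*, 15(9):506–527.
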